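# The attainable responses of partially forced Kuramoto oscillators on modular networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work we determine which long-time velocity statistics the modules of a Kuramoto network can display under a localized periodic force. Moreira and de Aguiar derived their critical force from a balance of torques that holds for every undirected topology and coupling strength. A balance of power holds in the same generality. We prove that these two laws are complete in the following sense.

Fix a positive effective force and finitely many modules. Each module has a given share of the total degree and a single natural frequency, and not all of these frequencies equal the driving frequency. Then a probability distribution of finite variance can be approximated by long-time distributions of the module velocities if and only if it obeys the two balances.

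The approximating networks can be taken simple and unweighted, with attractive coupling. They produce the prescribed response from uniformly random initial phases with probability close to one. They contain auxiliary nodes, including the forced ones, which are detuned from the drive and carry an arbitrarily small share of the degree. The network size and the coupling strength depend on the accuracy and are not estimated.

As a consequence we obtain the exact region of mean frequencies and velocity covariances. Even when all oscillators are identical, a module can outrun the force or rotate against it, and every correlation matrix between modules can be approximated.

## 1. Introduction

Many oscillatory systems receive their input through a few of their elements. Light reaches only part of the circadian clock, and a sensory stimulus enters a nervous system through a specialized group of neurons. The response of the other elements depends on the wiring, which is often modular and seldom known in full. It is therefore useful to know which features of the response hold for every wiring.

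The Kuramoto model with a force on all oscillators was studied by Sakaguchi [1], and its stability diagram was obtained by Childs and Strogatz [2]. Moreira and de Aguiar placed the oscillators on a network and forced only a fraction of them, in work [3, 4] collected in Moreira's thesis [5]. By summing the equations with weights proportional to the degrees, they found an exact relation from which the coupling drops out. It gives a critical force for global synchronization, and an approximate Adler equation below that force. On the network of *C. elegans* they then measured the frequencies of the modules and the velocity-velocity correlations, and found strong anti-correlations between modules.

Climaco and Saa [6] later used a two-dimensional reduction to optimize the forced set on random networks. Yoon, Wright, Mendes and Goltsev [7] described entrained, oscillating and rotating states of two groups with all-to-all coupling. Légaré et al. [8] expanded phase correlations in powers of the coupling in order to predict them from connectivity. These works compute the response of given networks. To our knowledge, the set of responses that can occur on some network has not been determined.

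Here we ask how far the topology-independent relation of [5] can be improved. For the distribution of the module velocities, it can be supplemented by one inequality, the balance of power, and by nothing else. Theorem 1 makes this precise for modules with one natural frequency each, when the network, the coupling strength and the forced set are free. The inequality itself follows at once from the classical gradient structure of the model [9]. Our contribution is the converse, which holds on unweighted graphs and from random initial phases, the protocol used in the simulations of [5].

Random initial phases are the main difficulty. Our networks rely on twisted states of rings [10], which cannot be prepared by hand. We show that their random selection can be averaged into a deterministic interaction. In this way attractive links produce, with high probability, any smooth interaction that is even and rotation invariant, to any accuracy (Theorem 2).

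Several ingredients have precedents. Auxiliary spins are used to emulate Hamiltonians in the theory of universal spin models [11, 12]. The Fourier synthesis of an energy-phase relation from phase-shifted pairs of junctions appears in Josephson circuits [13], where magnetic fluxes impose the shifts. Effective many-body terms also arise in normal forms of weakly coupled oscillators [14]. Our elimination of fast variables is an instance of Tikhonov's argument [15].

**Outline.** Section 2 introduces the model and the two balances. Section 3 states the main theorem, proves its easy direction and derives its consequences. The construction occupies Sections 4 to 6, and Section 7 discusses its limitations.

## 2. The partially forced Kuramoto model

### 2.1 Equations and balance laws

In the frame rotating with the drive, the model of [5] is

$$
\dot\phi_i=d_i-F\,\delta_{i,C}\sin\phi_i+\frac{\lambda}{k_i}\sum_jA_{ij}\sin(\phi_j-\phi_i),\qquad d_i=\omega_i-\sigma. \tag{1}
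$$

Here $A_{ij}=A_{ji}\ge0$ describes a connected network, $k_i=\sum_jA_{ij}$, and $\lambda>0$. The force has amplitude $F\ge0$ and frequency $\sigma$, and acts on the set $C$.

We give node $i$ the *weight* $w_i=k_i/\sum_jk_j$ and write $w(M)=\sum_{i\in M}w_i$. If $f$ is the fraction of forced nodes, the *effective force* is

$$
F\,w(C)=fF\,\langle k\rangle_C/\langle k\rangle .
$$

An overline denotes the time average over $[0,T]$.

Equation (1) can be written as $w_i(\dot\phi_i-d_i)=-\partial H/\partial\phi_i$, with the bounded function

$$
H=-F\sum_{i\in C}w_i\cos\phi_i-\frac{\lambda}{2\sum_lk_l}\sum_{i,j}A_{ij}\cos(\phi_i-\phi_j).
$$

Summing over $i$ cancels the coupling and gives the balance of torques of [5]:

$$
\Big|\sum_iw_i(\dot\phi_i-d_i)\Big|\le F\,w(C). \tag{2}
$$

When all velocities vanish, this becomes $F\,w(C)\ge|\sum_iw_id_i|$, which is the critical force of [5]. Multiplying by $\dot\phi_i$ before summing gives $-\dot H$, and hence the balance of power:

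$$
\overline{\textstyle\sum_iw_i\,\dot\phi_i(\dot\phi_i-d_i)}=O(1/T). \tag{3}
$$

### 2.2 Order parameters and correlations

For disjoint modules $M_1,\dots,M_m$ we use the local order parameters and the mean velocities

$$
r_a=\frac1{|M_a|}\Big|\sum_{i\in M_a}e^{\mathrm i\phi_i}\Big|,\qquad
\dot\Phi_a=\frac1{w(M_a)}\sum_{i\in M_a}w_i\dot\phi_i .
$$

The *response* $\mu_T$ is the distribution of $(\dot\Phi_1,\dots,\dot\Phi_m)$ at a time chosen uniformly in $[0,T]$. Its mean is the vector of module frequencies. Its covariance matrix consists of the weighted block averages of the velocity-velocity covariances $\tilde c(i,j)$ of [5].

We compare distributions with the quadratic Wasserstein distance, written $\operatorname{dist}$. Convergence in this distance implies convergence of the integrals of continuous functions of at most quadratic growth, and in particular of means and covariances.

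## 3. Results

### 3.1 The set of responses

Fix $\sigma$ and the following data:

- an effective force $\bar F>0$;
- weights $p_1,\dots,p_m>0$ with sum one;
- natural frequencies $\omega_1,\dots,\omega_m$, not all equal to $\sigma$;
- an auxiliary natural frequency $\omega_0\ne\sigma$.

Put $d_a=\omega_a-\sigma$. The case of identical oscillators, $\omega_0=\dots=\omega_m\ne\sigma$, is included.

An *$\varepsilon$-network* is a system (1) with modules $M_1,\dots,M_m$ such that the nodes of $M_a$ have frequency $\omega_a$, all remaining nodes have frequency $\omega_0$, and

$$
\sum_a|w(M_a)-p_a|\le\varepsilon,\qquad \bar F-\varepsilon\le F\,w(C)\le\bar F .
$$

The number of nodes, the coupling $\lambda$ and the set $C$ are otherwise unrestricted.

**Theorem 1.** *Let $\mu$ be a probability distribution on $\mathbb R^m$ with finite second moment. The following are equivalent.*

*(a) The distribution obeys the two balances:*

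$$
\Big|\sum_ap_a(v_a-d_a)\Big|\le\bar F\quad\text{for $\mu$-almost every }v,\qquad
\int\sum_ap_av_a(v_a-d_a)\,d\mu\le0. \tag{4}
$$

*(b) For every $\varepsilon>0$, some trajectory of some $\varepsilon$-network satisfies*

$$
\limsup_{T\to\infty}\operatorname{dist}(\mu_T,\mu)\le\varepsilon. \tag{5}
$$

*(c) For every $\varepsilon>0$ there is an $\varepsilon$-network on a simple unweighted graph with the following property. If the initial phases are independent and uniform, then with probability at least $1-\varepsilon$ the trajectory satisfies (5) and*

$$
\liminf_{t\to\infty}\min_ar_a(t)\ge1-\varepsilon,\qquad
\limsup_{T\to\infty}\sum_a\sum_{i\in M_a}w_i\,\overline{(\dot\phi_i-\dot\Phi_a)^2}\le\varepsilon. \tag{6}
$$

Condition (6) says that each module is synchronized internally, in phase and in velocity. Clearly (c) implies (b). Sections 4 to 6 prove that (a) implies (c).

*Proof that (b) implies (a).* The nodes outside the modules have total weight at most $\varepsilon$. For them we use $u(u-d_0)\ge-d_0^2/4$, and inside each module we use Jensen's inequality. Then (3) gives

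$$
\int\sum_aw(M_a)\,v_a(v_a-d_a)\,d\mu_T\le\varepsilon d_0^2/4+O(1/T).
$$

Since $(u-d)^2\le2u(u-d)+d^2$, equation (3) also gives

$$
\overline{\textstyle\sum_iw_i(\dot\phi_i-d_i)^2}\le\max_id_i^2+O(1/T).
$$

By Cauchy–Schwarz, the contribution of the outside nodes to the sum in (2) has mean square $O(\varepsilon)+O(1/T)$. The same bound therefore holds for

$$
\int\Big(\Big|\sum_aw(M_a)(v_a-d_a)\Big|-\bar F\Big)_+^2\,d\mu_T .
$$

Letting $T\to\infty$ and then $\varepsilon\to0$ gives (4). ∎

### 3.2 Frequencies and correlations

Call a pair $(\Omega,\Sigma)$ *attainable* if it is the mean and covariance of a distribution satisfying the conditions of Theorem 1.

**Corollary 1.** *The pair $(\Omega,\Sigma)$ is attainable if and only if $\Sigma$ is positive semidefinite and*

$$
\big(p\cdot(\Omega-d)\big)^2+p^{\mathsf T}\Sigma p\le\bar F^2,\qquad
\sum_ap_a\big[\Omega_a(\Omega_a-d_a)+\Sigma_{aa}\big]\le0. \tag{7}
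$$

*Proof.* Necessity follows from (4). For sufficiency, put $s^2=p^{\mathsf T}\Sigma p$ and $x=p\cdot(\Omega-d)$. If $s=0$, the Gaussian distribution with moments $(\Omega,\Sigma)$ satisfies (4).

Otherwise, let $X$ take the two values $\pm\sqrt{x^2+s^2}$ and have mean $x$. Let $G$ be an independent centered Gaussian vector with covariance $\Sigma-\Sigma pp^{\mathsf T}\Sigma/s^2$, so that $p\cdot G=0$. The vector

$$
v=\Omega+(X-x)\,\Sigma p/s^2+G
$$

has the required moments, and $p\cdot(v-d)=X$. Its distribution satisfies (4). ∎

Suppose that $\Omega$ satisfies (7) strictly when $\Sigma=0$, as $\Omega=(1-t)d$ does for small $t>0$. Then $\Sigma$ may be a small multiple of any correlation matrix. Thus the mean frequencies place no restriction on the normalized correlations. For example, two modules can have nearly equal frequencies and a correlation arbitrarily close to $-1$.

### 3.3 An example: identical oscillators

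Let all natural frequencies be zero, with $\sigma>0$ and $m\ge2$. The frequencies in the laboratory frame are $\nu_a=\Omega_a+\sigma$. With $s=\sum_ap_a\nu_a$, Corollary 1 shows that the attainable frequencies are exactly those with

$$
0\le s\le\min(\bar F,\sigma),\qquad \sum_ap_a(\nu_a-s)^2\le s(\sigma-s). \tag{8}
$$

**Strong force.** For $\bar F\ge\sigma$, the frequency of a module of weight $p$ ranges over precisely

$$
\frac\sigma2\Big(1-\frac1{\sqrt p}\Big)\le\nu\le\frac\sigma2\Big(1+\frac1{\sqrt p}\Big).
$$

A module holding one ninth of the total degree can therefore approach any frequency between $-\sigma$ and $2\sigma$.

**Weak force.** For given $s$, the range of $\nu$ is $|\nu-s|^2\le s(\sigma-s)(1-p)/p$. As $\bar F\to0$, the extreme frequencies are asymptotic to $\pm\sqrt{(1-p)\sigma\bar F/p}$. The Adler approximation of [5], which treats the network as a single unit, gives $\sigma-\sqrt{\sigma^2-\bar F^2}\sim\bar F^2/2\sigma$. The largest response over all networks is of order $\bar F^{1/2}$ instead of $\bar F^2$, and it can have either sign.

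## 4. Effective interactions from random phases

In this section we find all the interactions that fast auxiliary oscillators can reliably induce when they start from random phases. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\mathbf 1=(1,\dots,1)$. Measures of subsets of a torus are normalized, and

$$
\|W\|=\max|\nabla W|+\max|\nabla^2W| .
$$

### 4.1 Gadgets and branches

Let $U(x,y)$ be smooth on $\mathbb T^n\times\mathbb T^h$, and let $g_1,\dots,g_h>0$ be *frictions*. A *branch* of $U$ is a smooth map $Y:\mathbb T^n\to\mathbb T^h$ such that $Y(x)$ is a nondegenerate local minimum of $U(x,\cdot)$ for every $x$.

The *potential* of the branch is $U_Y(x)=U(x,Y(x))$. Its gradient is $U_x$ and its Hessian is the Schur complement $U_{xx}-U_{xy}U_{yy}^{-1}U_{yx}$, both evaluated on the branch.

The *basin* of the branch is the open set of points $(x,y)$ for which the flow $g_i\dot y_i=-\partial U/\partial y_i$, with $x$ frozen, converges to $Y(x)$. By nondegeneracy and connectedness, two branches that agree at one point coincide. Distinct branches therefore have disjoint basins.

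We say that $U$ *approximates $W$ to accuracy $\varepsilon$* if finitely many branches with $\|U_Y-W\|<\varepsilon$ have basins of total measure greater than $1-\varepsilon$.

A *gadget* consists of frictions and a function of the form

$$
E(x,y)=-\sum_{i<j}K_{ij}\cos(\theta_i-\theta_j),\qquad\theta=(x,y),\quad K_{ij}\ge0 .
$$

The coordinates $x$ are its *terminals*, and $h=0$ is allowed. A smooth function $W$ is *realizable* if gadgets approximate it to every accuracy.

**Theorem 2.** *A smooth function $W$ on $\mathbb T^n$ is realizable if and only if $W(-x)=W(x)$ and $W(x+\alpha\mathbf 1)=W(x)$ for all $x$ and $\alpha$.*

Realizable functions are closed under positive multiples, addition of constants, smooth limits in $\|\cdot\|$, relabeling of terminals and addition of unused terminals. They are also closed under sums, by joining two gadgets at their terminals. We need two further closure properties.

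### 4.2 Elimination of fast oscillators

**Lemma 1.** *Let $Y$ be a branch of $U$, let $X$ be a compact subset of its basin, and let $\delta>0$.*

*(i) There are $S,\delta'>0$ with the following property. Any $C^1$ curve $(x(s),y(s))$ that starts in $X$ and satisfies $|x'|\le\delta'$ and $|y_i'+g_i^{-1}\partial_{y_i}U|\le\delta'$ has $|y(s)-Y(x(s))|\le\delta$ for all $s\ge S$.*

*(ii) If $\|\tilde U-U\|$ is small enough, then $\tilde U$ has a branch $\tilde Y$ within $\delta$ of $Y$ whose basin contains $X$, and $\|\tilde U_{\tilde Y}-U_Y\|\le\delta$.*

*Proof.* Near the graph of $Y$, the function $D=\sum_ig_i(y_i-Y_i(x))^2$ satisfies $D'\le-cD+O(\delta'\sqrt D)$ with $c>0$. A thin tube $D\le D_0$ is therefore forward invariant when $\delta'$ is small. For $\delta'=0$, compactness gives a time $S$ at which all solutions from $X$ have $D<D_0/2$. Gronwall's inequality gives $D<D_0$ at that time for small $\delta'$. This proves (i).

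The flow of $\tilde U$ satisfies the hypothesis of (i), and $\tilde U(x,\cdot)$ is uniformly convex on each cross-section of the tube. Each cross-section thus contains a unique critical point $\tilde Y(x)$, which attracts it. The map $\tilde Y$ is smooth by the implicit function theorem. The last claim follows from the formulas for the gradient and Hessian of a potential, once the tube is thin enough. ∎

**Lemma 2.** *If realizable functions $U(x,z)$, with unit frictions for $z$, approximate $W(x)$ to every accuracy, then $W$ is realizable.*

*Proof.* Let $U$ approximate $W$ to accuracy $\varepsilon$ through branches $Z$. Choose compact subsets $X_Z$ of their basins with total measure greater than $1-\varepsilon$. Take a gadget $E(x,z,y)$ that approximates $U$ to a much smaller accuracy $\varepsilon_1$, through branches $Y$.

By Lemma 1(ii), each $E_Y$ has branches $\tilde Z$ whose basins contain the sets $X_Z$ and whose potentials are within $\varepsilon$ of $W$. Now regard only $x$ as terminals. By the Schur complement criterion,

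$$
x\mapsto\big(\tilde Z(x),\,Y(x,\tilde Z(x))\big)
$$

is a branch of $E$ with the same potential. Give $z$ unit frictions and multiply the frictions of $y$ by $\eta$.

Fix a point $(x,z,y)$ in the basin of $Y$ with $(x,z)\in X_Z$. Apply Lemma 1(i) in the time $s=t/\eta$. As $\eta\to0$, the difference $y(t)-Y(x,z(t))$ tends to zero uniformly away from $t=0$. Hence $z(t)$ converges, on bounded time intervals, to the gradient flow of $E_Y(x,\cdot)$. At a large fixed time, the state is therefore as close as we wish to the new branch.

A nondegenerate minimum has a neighborhood that it attracts for every choice of frictions, namely a small component of a sublevel set. So the chosen point lies in the basin of the new branch for all small $\eta$. Such points have measure greater than $1-\varepsilon$ if $\varepsilon_1$ is small, and Fatou's lemma finishes the proof. ∎

Let $V$ be a Morse function on $\mathbb T^h$. Denote by $\rho_V$ the distribution of the limit of $\dot z=-\nabla V$ from a uniform initial point. By the stable manifold theorem, its support is exactly the finite set of local minima.

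**Lemma 3.** *Let $\ell\in\mathbb Z^n$ and let $V$ be Morse. If $V(z-(\ell\cdot x)\mathbf 1)$ and $W(x,z)$ are realizable functions of $(x,z)$, then*

$$
\int W\big(x,(\ell\cdot x)\mathbf 1+\alpha\big)\,d\rho_V(\alpha)
$$

*is a realizable function of $x$.*

*Proof.* Take $M$ copies of $z$, put $\zeta^k=z^k-(\ell\cdot x)\mathbf 1$, and consider the realizable function

$$
U=\sum_{k=1}^M\Big[\kappa V(\zeta^k)+\frac1MW(x,z^k)\Big].
$$

Let $\alpha^1,\dots,\alpha^M$ be minima of $V$. For large $\kappa$, the implicit function theorem gives a branch with $\zeta^k=\alpha^k+O(1/\kappa)$ in $C^2$. Since $\nabla V(\alpha^k)=0$, its potential is, in $C^2$,

$$
\text{const}+\frac1M\sum_kW\big(x,(\ell\cdot x)\mathbf 1+\alpha^k\big)+O(1/\kappa).
$$

By Lemma 1(ii) applied to $U/\kappa$, its basin has measure at least $\prod_k\rho_V(\alpha^k)-o(1)$. Choose $M$ large using the law of large numbers, then choose $\kappa$ large, and apply Lemma 2. ∎

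### 4.3 Proof of Theorem 2

**Necessity.** Since $E$ is rotation invariant and $E_y=0$ on a branch, we have $\mathbf 1\cdot\nabla E_Y=0$. Hence $\mathbf 1\cdot\nabla W=0$.

The reflection $(x,y)\mapsto(-x,-y)$ maps branches to branches and basins to basins. At accuracy $\varepsilon<1/2$, some approximating branch must therefore coincide with the reflection of an approximating branch. This gives $\|W-W(-\,\cdot)\|<2\varepsilon$, so $W$ is even.

**Random shifts.** Call a probability measure $\rho$ on $\mathbb T$ a *shift* if averaging over $x_j\mapsto x_j+\alpha$, with $\alpha\sim\rho$, preserves realizability. Shifts are closed under convolution, convex combinations and weak limits. If $V$ is Morse and $V(z-x_j\mathbf 1)$ is realizable, Lemma 3 shows that every coordinate marginal of $\rho_V$ is a shift.

We start from a ring of six nodes:

$$
V(\zeta_1,\dots,\zeta_5)=-\sum_{k=0}^5\cos(\zeta_{k+1}-\zeta_k),\qquad\zeta_0=\zeta_6=0 .
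$$

At a critical point the six differences have the same sine. Each is thus $\alpha$ or $\pi-\alpha$, with $|\alpha|\le\pi/2$. Their sum vanishes modulo $2\pi$, which excludes $|\alpha|=\pi/2$ and also excludes three differences of each type. If $c_k$ are their cosines, the Hessian determinant is $\prod_kc_k\sum_kc_k^{-1}\ne0$. So $V$ is Morse.

Rotating the arc between edges $k$ and $l$ has second variation $c_k+c_l$. Hence a minimum has no negative cosine, and the minima are $\zeta_k=k\alpha$ with $\alpha\in\{0,\pm\pi/3\}$. The marginals of $\zeta_3$ and $\zeta_2$ have supports $\{0,\pi\}$ and $\{0,\pm2\pi/3\}$. Taking convolution powers, we find that the uniform measures on these two subgroups are shifts.

**Repulsion.** Join one auxiliary node to the terminals with weights $K_j$, where $K_1>\sum_{j>1}K_j$. This realizes

$$
W_K(x)=-\Big|\sum_jK_je^{\mathrm ix_j}\Big| .
$$

For two terminals, take $K=(1,t)$ and $\theta=x_2-x_1$. Then $W_K=-(1+te^{\mathrm i\theta})^{1/2}(1+te^{-\mathrm i\theta})^{1/2}$. Up to constants, its averages over the two subgroups are

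$$
\tfrac14t^2\cos2\theta+O(t^4),\qquad-\tfrac18t^3\cos3\theta+O(t^5).
$$

So $\cos2\theta$ and $-\cos3\theta$ are realizable.

For small $b>0$, the even Morse function $\cos2\theta-b\cos3\theta$ has exactly two minima $\pm\alpha$, where $\alpha=\pi/2+3b/4+O(b^2)$. Thus $\frac12(\delta_\alpha+\delta_{-\alpha})$ is a shift. It turns the attractive link $-\cos\theta$ into $-\cos\alpha\cos\theta$. Since $\cos\alpha<0$, the repulsive link $+\cos\theta$ is realizable.

Now, for every $\alpha\in(0,\pi)$, the function

$$
\cos2\theta-4\cos\alpha\cos\theta=2(\cos\theta-\cos\alpha)^2+\text{const}
$$

is realizable and Morse, with minima $\pm\alpha$. It follows that every symmetric probability measure is a shift.

**Linear combinations.** Let $W$ be a realizable trigonometric polynomial. For large $N$, its average over the grid $(2\pi\mathbb Z/N)^n$ is constant. In each coordinate, the uniform measure on the grid is a mixture of $\delta_0$ and a symmetric measure. The constant therefore equals $N^{-n}W$ plus a realizable function, so $-W$ is realizable. Hence the realizable trigonometric polynomials form a vector space.

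**Irreducible harmonics.** Call a nonzero integer vector $\ell$ *irreducible* if its entries sum to zero and no nonempty proper subset of them does.

Given such an $\ell$, average $W_K$ in each coordinate against $(1+s_j\cos\ell_j\alpha)\,d\alpha/2\pi$, where $s_j=\pm1$. The results are realizable trigonometric polynomials. Their sum with coefficients $\prod_js_j$ retains only the frequencies $(\pm\ell_1,\dots,\pm\ell_n)$. By rotation invariance and irreducibility, only $\pm\ell$ remain. Thus $\pm\cos(\ell\cdot x)$ are realizable, provided that $\widehat W_K(\ell)\ne0$ for some $K$.

Take $K=(1,t,\dots,t)$. Then $W_K=-(1+u)^{1/2}(1+\bar u)^{1/2}$ with $u=t\sum_{j>1}e^{\mathrm i(x_j-x_1)}$. Let $s_+$ and $s_-$ be the sums of the positive and negative parts of $\ell_2,\dots,\ell_n$. The lowest-order term of $\widehat W_K(\ell)$ is

$$
-\binom{1/2}{s_+}\binom{1/2}{s_-}\,t^{s_++s_-}
$$

times a product of two multinomial coefficients. So the coefficient is nonzero for small $t$.

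**All harmonics.** Let $\ell\ne0$ be any integer vector with sum zero, and put $\ell'=(1-(n-1)N,N,\dots,N)$. For large $N$, both $(\ell',-1)$ and $(\ell'+\ell,-1)$ are irreducible. Apply Lemma 3 with the vector $\ell'$, with $V=-\cos$, and with

$$
W(x,z)=\pm\cos\big((\ell'+\ell)\cdot x-z\big).
$$

This shows that $\pm\cos(\ell\cdot x)$ are realizable. Every smooth, even, rotation invariant function is a $C^2$ limit of linear combinations of these harmonics and constants. ∎

## 5. Construction of the reduced equations

From now on $\mu$ satisfies (4) and $\varepsilon>0$ is fixed. In this section we produce the response $\mu$ in a system of the form

$$
\gamma_j\dot x_j=\gamma_jd_j-\delta_{j,0}\,\bar F\sin x_0-\partial_jW(x), \tag{9}
$$

where each variable will later become a clique. All variables other than $x_1,\dots,x_m$ have detuning $d_0$. A *$\delta$-solution* is a $C^1$ curve whose velocity differs from the vector field of (9) by at most $\delta$.

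We first allow any rotation invariant $W$. We then make it even, and finally replace it by attractive links.

### 5.1 The target motion

There is a smooth loop $(v_1(\tau),\dots,v_m(\tau))$, $\tau\in\mathbb T$, with three properties:

- its distribution is within $\varepsilon/2$ of $\mu$;
- it satisfies both inequalities in (4) strictly, the first for every $\tau$;
- its mean is a rational vector.

To obtain it, replace $v\sim\mu$ by its conditional expectation on a fine finite partition. Represent the result as a step function on $\mathbb T$ and mollify it. By convexity these operations preserve (4). For small $t>0$, the constant vector $(1-t)d$ satisfies (4) strictly, so a slight convex combination with it makes both inequalities strict. Finally, add a small constant vector to make the mean rational.

Let $\Pi>0$ be the mean of $\sum_ap_av_a(d_a-v_a)$ along the loop. This is the surplus power, which must be dissipated outside the modules.

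We use the index set $I=\{0,1,\dots,m+3\}$. Node $0$ receives the force, node $m+1$ is a slow clock, and the last two nodes dissipate the surplus. These four nodes have a small friction $\gamma$, while $\gamma_a=(1-4\gamma)p_a$ for $1\le a\le m$. Write $(u,u')=\sum_{j\in I}\gamma_ju_ju_j'$, so that $(\mathbf 1,\mathbf 1)=1$.

Let $L$ be a large multiple of the denominators of the mean of the loop. Extend the loop to $I$ by

$$
v_0=0,\qquad v_{m+1}=\frac1L,\qquad v_{m+2}=b\cos\tau,\qquad v_{m+3}=b\sin\tau,
$$

where $b^2=(1-4\gamma)\Pi/\gamma+d_0/L-1/L^2$. This choice gives

$$
\int_{\mathbb T}(v,d-v)\,d\tau=0. \tag{10}
$$

Put $\beta(\tau)=(\mathbf 1,d-v)$. For large $L$ it differs from $\sum_ap_a(d_a-v_a)$ by $O(\sqrt\gamma)$. We can therefore fix $\gamma\le\varepsilon/8$ such that $\gamma|d_0|<\bar F$ and $\bar F-\max|\beta|$ is bounded below by a positive constant for all large $L$.

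Let $\hat\mu$ be the limit, as $L\to\infty$, of the distribution of $v$ on $\mathbb R^I$. Its marginal on the coordinates $1,\dots,m$ is within $\varepsilon/2$ of $\mu$, and

$$
\int(v,v-d)\,d\hat\mu=0. \tag{11}
$$

Now fix $\varepsilon'>0$, small compared with everything chosen so far. A curve $x(t)$ *responds correctly* if the distribution of $(\dot x_j)_{j\in I}$ over $[0,T]$ has distance at most $\varepsilon'$ from $\hat\mu$ in the limit superior as $T\to\infty$.

### 5.2 A potential that imposes the motion

**Lemma 4.** *There are a smooth rotation invariant $W$ on $\mathbb T^I$ and $\delta>0$ such that every $\delta$-solution of (9) responds correctly.*

*Proof.* Introduce

$$
\tau=x_{m+1}-x_0,\qquad \xi_j=x_j-x_0-L\int_0^\tau v_j\quad(j\ne0,m+1).
$$

By the choice of $L$, the variables $(x_0,\tau,\xi)$ are global coordinates on the torus. Define

$$
W=\kappa P+V(\tau),\qquad P=\sum_j(1-\cos\xi_j),\qquad V'=L\,(v,d-v).
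$$

The function $V$ is periodic by (10). We take $\delta=1/\kappa$.

*The transverse variables.* In this part, constants may depend on $L$ but not on $\kappa$. Along a $\delta$-solution,

$$
\dot\xi=-\kappa G(\tau)\sin\xi+h(x)+O(1/\kappa). \tag{12}
$$

Here $h$ is smooth and independent of $\kappa$, and $G_{jk}=\sum_i\gamma_i^{-1}\partial_i\xi_j\,\partial_i\xi_k$ is positive definite. Consequently, for some $c>0$,

$$
\dot P\le-c\kappa|\sin\xi|^2+O(1/\kappa). \tag{13}
$$

The distance from $P$ to $2\mathbb Z$ is at most $|\sin\xi|^2$. So $P$ decreases at a rate bounded away from zero, except within $O(\kappa^{-2})$ of the even integers. It eventually remains within $O(\kappa^{-2})$ of one of them.

Integrating (13) over any late time interval of length one now gives $\int|\sin\xi|^2=O(\kappa^{-2})$, and hence $\int|\dot x|^2=O(1)$. On such an interval,

$$
\max|\sin\xi|^2\le\int|\sin\xi|^2+2\int|\sin\xi|\,|\dot\xi|=O(1/\kappa).
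$$

Thus $\xi$ stays within $O(\kappa^{-1/2})$ of a fixed vector $\xi^*$ with entries $0$ or $\pi$.

Take the scalar product of (12) with $G^{-1}\dot\xi$ and integrate. The first term on the right gives $-\kappa\int\dot P=O(1/\kappa)$. The second is $O(\kappa^{-1/2})$ after an integration by parts against $\xi-\xi^*$. Therefore

$$
\int_t^{t+1}|\dot\xi|^2=O(\kappa^{-1/2})\quad\text{for all large }t. \tag{14}
$$

*The collective variables.* In this part, constants are independent of both $L$ and $\kappa$. Put $q=L\dot\tau-1$ and $\xi_0=\xi_{m+1}=0$. Then

$$
\dot x-v(\tau)=\dot x_0\mathbf 1+q\,v+\dot\xi. \tag{15}
$$

By construction, $\mathbf 1\cdot\nabla W=0$ and $v\cdot\nabla W=(v,d-v)$. Since $v_0=0$, equation (9) gives

$$
(v,\dot x-v)=O(1/\kappa),\qquad(\mathbf 1,\dot x-v)=\beta(\tau)-\bar F\sin x_0+O(1/\kappa).
$$

We have $(v,v)\ge\gamma b^2$. By Cauchy–Schwarz and $v_0=0$, the function $\Theta=1-(\mathbf 1,v)^2/(v,v)$ lies in $[\gamma,1]$. Inserting (15) and writing $e=|\dot\xi|+1/\kappa$, we obtain

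$$
\Theta\,\dot x_0=\beta(\tau)-\bar F\sin x_0+O(e),\qquad q=O(|\dot x_0|+e). \tag{16}
$$

On a fixed arc around $\pi/2$, this gives $\dot x_0\le-c+O(e)$. By (14), for large $\kappa$ this arc cannot be crossed upward at late times. Likewise, an arc around $-\pi/2$ cannot be crossed downward. So $x_0$ has a real lift with $|x_0|\le6\pi$ at all late times.

Multiply the first equation in (16) by $\dot x_0$ and average. The sine term is a total derivative, and

$$
\overline{\beta\dot x_0}=-\frac1L\,\overline{x_0\,\beta'(\tau)(1+q)}+o(1)\quad(T\to\infty).
$$

Also $|\dot x_0|+|q|=O(1+e)$. Using (14) to (16), we conclude that

$$
\limsup_{T\to\infty}\ \overline{\dot x_0^2+q^2+|\dot x-v(\tau)|^2}=O(1/L) \tag{17}
$$

when $\kappa$ is large enough in terms of $L$.

Finally, let $g$ be a measurable function on $\mathbb T$ with mean zero and $|g|\le1$. Then

$$
\Big|\int_0^Tg(\tau)(1+q)\,dt\Big|=L\,\Big|\int_{\tau(0)}^{\tau(T)}g\Big|\le2\pi L .
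$$

Hence $|\overline{g(\tau)}|\le\overline{|q|}+2\pi L/T$. The distribution of $\tau$ is thus asymptotically within $O(L^{-1/2})$ of uniform in total variation. Since $v$ is bounded, this and (17) prove the lemma for large $L$. ∎

### 5.3 Breaking the reflection symmetry

The potential of Lemma 4 need not be even, as Theorem 2 requires. We therefore build in both $W(x)$ and $W(-x)$, and let the sign of the detuning select the first.

Call a system (9) *reliable* if there are $\delta>0$ and an open set $\mathcal O$ of measure greater than $1-\varepsilon'$ such that every $\delta$-solution starting in $\mathcal O$ responds correctly.

**Lemma 5.** *After adding two nodes of arbitrarily small friction $\gamma'$, there is a reliable system whose potential is smooth, even and rotation invariant.*

*Proof.* Let $u\in\mathbb T^2$ be the two new phases relative to $x_0$. Consider first the base system

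$$
\dot x_0=d_0-\frac{\bar F}\gamma\sin x_0,\qquad\dot u_k=d_0-2|d_0|\sin u_k-\dot x_0. \tag{18}
$$

It has a sink $(x^*,u^*)$ with $u^*=\operatorname{sgn}(d_0)\,(\pi/6,\pi/6)$.

Almost every trajectory converges to this sink. Indeed, $x_0\to x^*$ for all initial values but one, and $\dot x_0\to0$. Each $u_k$ then tends to one of the two equilibria of its limiting equation. For given $x_0(0)$, at most one initial value leads to the unstable equilibrium, because distinct solutions separate near it. Moreover, $u_1$ and $u_2$ obey the same equation. If they start apart they never meet, so $u(t)\ne\pm u^*$ at all finite times.

Choose a small box $\mathcal N=\{|x_0-x^*|<a_1,\ |u-u^*|<a_2\}$, with $a_1\ll a_2$, on whose boundary (18) points strictly inward. Take $T_0$ large and then $\varrho\ll a_2$ small. Let $\mathcal O$ be the set of initial conditions whose base trajectory lies in the half-size open box at time $T_0$ and keeps $u$ at distance greater than $5\varrho$ from $\pm u^*$ on $[0,T_0]$. This set is open and has measure greater than $1-\varepsilon'$.

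Let $\chi$ and $\chi_1$ be smooth radial functions of $u$, nonincreasing in $|u-u^*|$, such that:

- $\chi=1$ up to radius $2\varrho$, and $\chi=0$ beyond radius $3\varrho$;
- $\chi_1$ has slope $-1$ between radii $\varrho$ and $3\varrho$, and vanishes beyond radius $4\varrho$.

Subtract a constant from the potential of Lemma 4 so that $W\le0$, and define

$$
\tilde W=-2\gamma'|d_0|(\cos u_1+\cos u_2)+B(x,u)+B(-x,-u),\qquad B=\chi(u)W(x)-\gamma'\Lambda\chi_1(u).
$$

This function is even and rotation invariant.

The gradient $\nabla_uB$ points radially away from $u^*$, and has length at least $\gamma'\Lambda$ on the annulus $\varrho\le|u-u^*|\le3\varrho$. It enters $\dot u$ through the term

$$
-\big(\gamma'^{-1}\mathrm{Id}+\gamma^{-1}\mathbf 1\mathbf 1^{\mathsf T}\big)\nabla_uB .
$$

On the annulus, this term has radial component at most $-\Lambda$. The other terms of $\dot u$ are bounded there independently of $\Lambda$ and of $\gamma',\delta\le1$. Fix $\Lambda$ larger than this bound.

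A $\delta$-solution that reaches radius $3\varrho$ then enters the disk of radius $\varrho$ and stays there. In that disk $\chi=1$, so $(x_j)_{j\in I}$ solves the system of Lemma 4 up to an error $O(\gamma'+\delta)$. For small $\gamma'$ and $\delta$ it responds correctly.

It remains to show that radius $3\varrho$ is reached from $\mathcal O$. On $[0,T_0]$ the solution follows (18) up to $O(\gamma'+\delta)$, so it arrives in $\mathcal N$. There, as long as $|u-u^*|>3\varrho$, the equations for $(x_0,u)$ differ from (18) by $O(\gamma'+\delta)$ and by the term $\Lambda\nabla\chi_1$, which points toward $u^*$. So the solution stays in $\mathcal N$, and the contraction near the sink brings first $|x_0-x^*|$ and then $|u-u^*|$ toward values $O(\gamma'+\delta)$. These are smaller than $3\varrho$ when $\gamma'$ and $\delta$ are small. ∎

### 5.4 Attractive links

**Lemma 6.** *There is a reliable system (9) with total friction $\Gamma=\sum_j\gamma_j\in(1,1+\varepsilon')$ and potential $-\sum_{j<l}K_{jl}\cos(x_j-x_l)$, in which every $K_{jl}$ is positive and rational.*

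*Proof.* Take $\tilde W$, $\mathcal O$ and $\delta$ from Lemma 5, with $\gamma'<\varepsilon'/4$. By Theorem 2, a gadget $E(x,y)$ approximates $\tilde W$ to any accuracy we choose. For a small enough accuracy, there is an open set $\mathcal O'$ of measure greater than $1-\varepsilon'$ whose closure lies in the approximating basins and in $\{x\in\mathcal O\}$.

Give the nodes $y$ frictions $\eta g_i$, and consider a $(\delta/2)$-solution of (9) with potential $E$ that starts in $\mathcal O'$. In the time $s=t/\eta$, it satisfies the hypotheses of Lemma 1(i) with $\delta'=O(\eta)$. From time $\eta S$ on, $E_x$ is therefore as close as we wish to some $\nabla E_Y$, and hence close to $\nabla\tilde W$. Up to that time $x$ moves by $O(\eta S)$, so it is still in $\mathcal O$.

For small $\eta$, the curve $x$ is thus a $\delta$-solution of the system of Lemma 5 from time $\eta S$ on, and it responds correctly. Reliability survives small changes of the vector field, so we may make all the $K_{jl}$ positive and rational. ∎

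## 6. Realization on unweighted networks

In this section we turn the system of Lemma 6 into an instance of (1). The frictions are supplied by the sizes of the modules.

### 6.1 The network

Write $K_{jl}=m_{jl}/D$ with positive integers $m_{jl}$ and $D$. For large $n$, replace node $j$ by a clique $Q_j$ with $n_j=\lceil n\sqrt{\gamma_j}\rceil$ nodes of detuning $d_j$. Join $Q_j$ and $Q_l$ by $m_{jl}$ edges. All endpoints of these edges are chosen distinct, and we call them *ports*. Set

$$
\lambda=n^2/D,\qquad C=Q_0,\qquad F=\bar F/\gamma,\qquad M_a=Q_a .
$$

The graph is simple and connected. The sum of the degrees in $Q_j$ is $\gamma_jn^2+O(n)$, so $w(Q_j)\to\gamma_j/\Gamma$ and $F\,w(C)\to\bar F/\Gamma$. For small $\varepsilon'$ and large $n$, this is an $\varepsilon$-network.

Inside $Q_j$ we use the time $s=\lambda t\,n_j/(n_j-1)$ and the mean field $Z=n_j^{-1}\sum_{i\in Q_j}e^{\mathrm i\phi_i}$. Equation (1) becomes

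$$
\phi_i'=\operatorname{Im}(Ze^{-\mathrm i\phi_i})+e_i, \tag{19}
$$

where $e_i=O(1/n)$ at the ports and $e_i=O(1/n^2)$ elsewhere. The number of ports does not depend on $n$.

### 6.2 Synchronization inside the modules

**Lemma 7.** *Let $\delta>0$ and let the initial phases be independent and uniform. For large $n$ there are a time $t_0$ and independent uniform angles $\alpha_j$ such that the following holds with probability at least $1-\delta$. At time $t_0$, for every $j$, all ports of $Q_j$ and a fraction at least $1-\delta$ of its nodes are within $\delta$ of $\alpha_j$.*

*Proof.* Take $t_0=(\log n+S)/\lambda$, which corresponds to $s_0=\log n+S+o(1)$. In a given clique, let $\theta$ solve (19) with $e=0$ and the same initial data. Put $\zeta_k=n_j^{-1}\sum_ie^{\mathrm ik\theta_i}$ and $R=|\zeta_1|$. Then

$$
\zeta_1'=\tfrac12(\zeta_1-\zeta_1^*\zeta_2),
$$

where the star denotes complex conjugation.

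All the points $e^{\mathrm i\theta_i}$ obey one Riccati equation. They are therefore the images of their initial values under one Möbius automorphism $\mathcal M_s$ of the disk [16].

Let $\mathcal D$ be the Kolmogorov distance between the empirical distribution of the initial phases and the uniform distribution. Koksma's inequality [17] states that the empirical and uniform means of a function differ by at most $\mathcal D$ times its total variation. On the circle, the function $(\mathcal M_s)^k$ has mean $\mathcal M_s(0)^k$ and total variation $2\pi k$. Hence $\zeta_2=\zeta_1^2+O(\mathcal D)$ uniformly in $s$, and

$$
(R^2)'=R^2\big(1-R^2+O(\mathcal D)\big).
$$

By Kolmogorov's theorem and the central limit theorem, the event

$$
\mathcal D\le Bn^{-1/2},\qquad B^{-1}\le nR(0)^2\le B
$$

has probability as close to one as we wish when $B$ and $n$ are large. On this event, solving the linear equation for $R^{-2}$ gives

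$$
R(s)^{-2}=(1+o(1))\big[1+(R(0)^{-2}-1)e^{-s}\big]\qquad(s\le s_0).
$$

So $R(s_0)^{-2}\le1+Be^{-S}+o(1)$, and $\int_0^{s_0}R$ is bounded independently of $n$.

Let $\alpha_j=\arg\zeta_1(s_0)$. These angles are independent, and uniform by rotation invariance. The quantity $1-R(s_0)$ is the mean of $1-\cos(\theta_i-\alpha_j)$. Choosing $B$ and then $S$ large therefore makes the expected fraction of the $\theta_i(s_0)$ farther than $\delta/2$ from $\alpha_j$ as small as we wish. By exchangeability, this expected fraction is also the probability that a given port is that far away. Markov's inequality and a union bound prove the claim for $\theta$, with distance $\delta/2$.

It remains to compare $\phi$ with $\theta$. The Jacobian of the unperturbed vector field has the quadratic form

$$
-\frac1{n_j}\sum_{i<l}\cos(\theta_i-\theta_l)(u_i-u_l)^2\le\|u\|_2^2 .
$$

Since $\|e\|_2=O(1/n)$, we get $\|\phi-\theta\|_2=O(e^s/n)$, and so $|Z-\zeta_1|=O(e^sn^{-3/2})$. For each node,

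$$
|\phi_i-\theta_i|'\le R\,|\phi_i-\theta_i|+|Z-\zeta_1|+O(1/n).
$$

As $\int_0^{s_0}R$ is bounded, Gronwall's inequality gives $\max_i|\phi_i-\theta_i|=O(n^{-1/2})$ at time $s_0$. ∎

### 6.3 Proof that (a) implies (c)

Take $\delta$ small and suppose that the event of Lemma 7 occurs. The *core* of $Q_j$ is the set of nodes within $\delta$ of $\alpha_j$ at time $t_0$.

**The cores persist.** Suppose that the core lies in an arc of length $2\delta$. Let $l$ be a core node, and let $i\in Q_j$ have $\phi_i-\phi_l\equiv2\delta$ modulo $2\pi$. Then (19) gives

$$
(\phi_i-\phi_l)'=-2\sin\delta\;\operatorname{Re}\big(Ze^{-\mathrm i(\phi_l+\delta)}\big)+O(1/n).
$$

The real part is at least $(1-\delta)\cos3\delta-\delta>1/2$, so the derivative is negative for large $n$. In the same way it is positive when the difference is $-2\delta$.

Hence the core stays in an arc of length $2\delta$ forever, which gives the first inequality in (6). Choose the real lifts of the phases within $\pi$ of $\alpha_j$ at time $t_0$. The same barriers keep every node within $2\pi+2\delta$ of each core node. The degree-weighted mean $\Phi_j$ of the lifts therefore remains within $O(\delta)$ of the core, and in particular of all ports of $Q_j$.

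**The mean phases respond correctly.** The links inside a clique cancel in the equation for $\Phi_j$:

$$
\dot\Phi_j=d_j-\delta_{j,0}\,F\,\frac{\sum_{i\in Q_0}k_i\sin\phi_i}{\sum_{i\in Q_0}k_i}
+\frac{\lambda}{\sum_{i\in Q_j}k_i}\sum_{i\in Q_j,\ l\notin Q_j}A_{il}\sin(\phi_l-\phi_i).
$$

The last prefactor tends to $1/(D\gamma_j)$. So, for large $n$ and from time $t_0$ on, $\Phi$ is an $O(\delta)$-solution of the system of Lemma 6. It starts within $O(\delta)$ of the uniform random point $\alpha$.

Fix a compact subset, of measure greater than $1-\varepsilon'$, of the open set on which that system is reliable. For small $\delta$, the curve $\Phi$ responds correctly whenever $\alpha$ lies in this subset. Thus (5) holds with probability at least $1-\varepsilon'-\delta\ge1-\varepsilon$.

**The velocities agree inside the modules.** Decompose the sum in (3) as

$$
\sum_iw_i\dot\phi_i(\dot\phi_i-d_i)=\sum_jw(Q_j)\,\dot\Phi_j(\dot\Phi_j-d_j)+\sum_j\sum_{i\in Q_j}w_i(\dot\phi_i-\dot\Phi_j)^2 .
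$$

The time average of the left side tends to zero. In the first sum on the right, the terms with $j\in I$ together have long-time average $O(\varepsilon')$ for large $n$. This follows from (11) and the correct response, and the constant depends only on $\hat\mu$ and the detunings. The other terms of that sum have total weight less than $\varepsilon'$, so they contribute at least $-\varepsilon'd_0^2/4$.

The last sum therefore has long-time average $O(\varepsilon')$. This gives the second inequality in (6) and completes the proof of Theorem 1. ∎

## 7. Conclusions and perspectives

We considered modules with prescribed weights and one natural frequency each, subject to a prescribed effective force. The balance of torques behind the critical force of [5], together with the balance of power, describes exactly the velocity distributions that such modules can approach. Restricting to simple unweighted graphs, to internally synchronized modules and to responses reached with high probability from random phases does not make this set smaller.

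A sharper prediction must therefore use more information, such as the topology, the number of nodes, the value of $\lambda$ or the location of the force. The same applies to correlation matrices: the symmetry and attractiveness of the links exclude no pattern of correlation or anti-correlation between modules.

Our networks are designed for the purpose, and we do not claim that their mechanism operates in *C. elegans*. We give no bound on their size or coupling strength, and the force acts on a small auxiliary module. The probability of success is close to one, but we have not shown that it can equal one. It remains open how the set of responses shrinks when $\lambda$ is bounded, when the forced set is one of the observed modules, or when the network must start from its spontaneously synchronized state.
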